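\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\D{\mathcal{D}}
\def\K{\mathcal{K}}
\def\HH{\mathbb{H}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\eps{\epsilon}
\def\tO{\tilde{\mathcal{O}}}
\newcommand{\oneAlg}{\emph{One-Call-HyperbolicNN}}

\title{Hyperbolic Nearest Neighbor Search with One Euclidean Query}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest way to search hyperbolic embeddings with a Euclidean index is to transform every vector, store the results, and make one call per query. We determine exactly how well this can work. If the index returns $c$-approximate nearest neighbors and the transformation does not depend on the data, the optimal hyperbolic approximation ratio, with high probability and in every dimension at least two, is
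\[
C^*(c)=\min_{1/2\le\alpha<1}\left(\frac{c^2\,\Gamma(\alpha+\frac12)\,\Gamma(1-\alpha)}{\sqrt\pi}\right)^{1/(2\alpha)} .
\]
This equals the classical bound $c^2$ for $c\le\sqrt2$, is strictly smaller for $c>\sqrt2$, and grows like $c\sqrt{e\ln c}$. We attain it within a factor $1+\eps$ by an explicit random feature map into $O(\eps^{-2}\log n)$ dimensions. The matching lower bound comes from the prediction error of fractional Brownian motion. Two calls suffice for ratio $O(c)$.
\end{abstract}

\section{Introduction}
We study how much can be learned about a hyperbolic nearest neighbor from a single approximate Euclidean nearest neighbor query. Hyperbolic embeddings are a standard representation for hierarchical data \cite{NK17}, while vector databases are mostly built for Euclidean distance. Such a database typically stores one vector per item and answers each request with one approximate search. A user with hyperbolic data controls only which vectors are stored and which vector is sent as the query.

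Wu and Charikar \cite{WC20} proposed using Euclidean search as a black box for hyperbolic search. Two of their algorithms repeatedly recenter the query in a single index, and they show that both can return arbitrarily bad answers if the oracle is only approximate. Their third algorithm tolerates a $c$-approximate oracle and nearly preserves the ratio $c$. It does so by cutting the Poincar\'e ball into shells with one index each, and the number of shells it probes grows with the distance to the nearest neighbor. This suggests a question. What is the best possible guarantee with one index and one call?

For an exact oracle nothing is lost. Hyperbolic Voronoi diagrams are power diagrams \cite{NN10}, and one extra coordinate turns the problem into exact Euclidean search, as for inner products \cite{B+14}. That transformation does not preserve approximation. For a $c$-approximate oracle, the best guarantee we know from the literature is $c^2$, which holds because the square root of the hyperbolic metric embeds isometrically in Hilbert space \cite{FH74}. No higher power of the metric does so \cite{Ist05}, and one might expect $c^2$ to be optimal.

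We show that $c^2$ is optimal precisely when $c\le\sqrt2$, and that for every $c$ the optimum is the function $C^*(c)$ in the abstract. For example, $C^*(2)\approx3.64$, and $C^*(10)<30$ where the classical bound is $100$. The algorithm is a feature map applied to each point separately, so it inherits the insertions and deletions of the underlying index. The lower bound allows arbitrary target dimension, randomization, and different maps for data and queries.

\section{Related Work}
Krauthgamer and Lee \cite{KL06} gave nearest neighbor algorithms for locally doubling negatively curved spaces. Data structures for hyperbolic space of fixed dimension appear in \cite{KW23,PV24}. In high dimension, Deng, Gao, Lu, Luo and Xin \cite{D+26} construct locality sensitive hash families with exponent $1.59/C$ for approximation $C$, and prove a lower bound of $1/C^2$. Indyk and Naor \cite{IN07} study randomized embeddings that need only preserve nearest neighbors, for subsets of Euclidean space. To our knowledge, the optimal guarantee of a one-call reduction has not been considered, for hyperbolic space or for trees.

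Our proofs borrow several ideas. Bourgain \cite{Bou86} showed that binary trees of depth $k$ have Euclidean distortion $\Theta(\sqrt{\log k})$; see also \cite{LNP09}. This phenomenon is behind our factor $\sqrt{\ln c}$, although those results hold only up to constants. Guentner and Kaminker \cite{GK04} embed trees by placing power-law weights along geodesic rays, and the same weights form the Mandelbrot--Van Ness representation of fractional Brownian motion \cite{MV68}. We apply them to the Faraut--Harzallah kernel $\ln\cosh d_H$ \cite{FH74} and sample the result with random Fourier features \cite{RR07}. Averaging a Hilbert embedding over a symmetry group is a classical device \cite{AMM85}, as are the shifted grids of Section~\ref{sec:two} (see \cite{Cha98}).

\section{Problem formulation and approach overview}
Let $\D$ be a set of at most $n$ points in the $r$-dimensional hyperbolic space $\HH_r$, $r\ge2$, with metric $d_H$. A point $y\in\D$ is a $C$-approximate nearest neighbor of a query $q$ if $d_H(q,y)\le C\min_{x\in\D}d_H(q,x)$. Throughout, $C\ge1$ denotes a hyperbolic ratio and $c>1$ a Euclidean one. A $c$-approximate Euclidean oracle $\tO$ may return any stored item whose distance to the query vector is at most $c$ times the minimum.

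\begin{definition}[One-call reduction]
A one-call reduction is a random pair of maps $P,Q$ from $\HH_r$, or from a ball in $\HH_r$, to a Hilbert space. Its distribution does not depend on $\D$ or $q$. Each $x\in\D$ is stored as $P(x)$, and the answer to $q$ is the item that $\tO$ returns for $Q(q)$. The reduction has ratio $C$ and failure probability $\delta$ if, for every $\D$ and $q$, with probability at least $1-\delta$ every answer that $\tO$ may give is a $C$-approximate nearest neighbor of $q$.
\end{definition}

Some independence from $\D$ is needed, since otherwise $Q$ could solve the search problem itself. A two-call reduction uses two pairs of maps, with one index each, and keeps the answer that is closer in $d_H$.

\subsection{Preliminaries}
We use the upper half-space model. Poincar\'e ball coordinates convert to it in $O(r)$ operations, with the origin going to $o=(0,1)$. For $x=(z,h)$ and $y=(z',h')$ in $\R^{r-1}\times(0,\infty)$,
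\begin{equation}\label{eq:dist}
\cosh d_H(x,y)=\frac{\|z-z'\|^2+h^2+h'^2}{2hh'}=\cosh\Big(\ln\frac h{h'}\Big)+\frac{\|z-z'\|^2}{2hh'} .
\end{equation}
For $\frac12\le\alpha<1$ and $C\ge1$ define
\[
\kappa(\alpha)=\frac{\sqrt\pi}{\Gamma(\alpha+\frac12)\Gamma(1-\alpha)},\qquad
\Phi(C)=\max_{1/2\le\alpha<1}\kappa(\alpha)\,C^{2\alpha}.
\]
The function $\Phi$ is continuous, $\Phi(tC)\ge t\Phi(C)$ for $t\ge1$, and $C^*(c)$ is the solution of $\Phi(C)=c^2$. By the duplication formula,
\begin{equation}\label{eq:dup}
2^{2\alpha-1}\kappa(\alpha)=\frac{\Gamma(\frac32-\alpha)}{\Gamma(\alpha+\frac12)\Gamma(2-2\alpha)} .
\end{equation}
The following elementary facts are proved in the appendix.

\begin{lemma}\label{lem:param}
If $C\le2$, the maximizer in $\Phi(C)$ is $\alpha=\frac12$, and $\Phi(C)=C$. As $C$ ranges over $(2,\infty)$, the unique maximizer $\alpha$ ranges over $(\frac12,1)$, and it satisfies
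\[
\text{(i) } (C/2)^{2-2\alpha}\ge2\alpha,\qquad
\text{(ii) } (1-\alpha)\Phi(C)\ge1,\qquad
\text{(iii) } e^{-2\alpha/C}\ge\alpha .
\]
As $C\to\infty$, $\Phi(C)\sim C^2/(e\ln C)$. Hence $C^*(c)=c^2$ for $c\le\sqrt2$, $C^*(c)<c^2$ for $c>\sqrt2$, and $C^*(c)\sim c\sqrt{e\ln c}$.
\end{lemma}

Besides textbook tools, our main proofs use two published results.
\begin{itemize}
\item \emph{Trees embed in the plane} \cite{Sar11}. For every finite weighted tree $T$, every $\eps>0$ and every sufficiently large $s$, the vertices of $T$ can be placed in $\HH_2$ so that all distances are within a factor $1+\eps$ of $s\,d_T$.
\item \emph{Prediction of fractional Brownian motion} \cite{MV68,GN96}. Let $\frac12<\alpha<1$, and let $(B_t)_{t\in\R}$ be the centered Gaussian process with $B_0=0$ and $\E(B_s-B_t)^2=|s-t|^{2\alpha}$. The squared $L^2$ distance from $B_1$ to the span of $\{B_t:t\le0\}$ is the right side of \eqref{eq:dup}.
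\end{itemize}

\subsection{Overall approach}
It helps to think first of a rooted tree. Run a fractional Brownian motion of index $\alpha$ down the tree, continuing it independently, given its past, in the branches of each fork. This embeds the tree in $L^2$. A point and its ancestor at distance $d$ are mapped to squared distance $d^{2\alpha}$. Two points at distance $d$, placed symmetrically below a fork far from the root, are mapped to squared distance only about $\kappa(\alpha)d^{2\alpha}$, because the predictable part of their motion cancels. So a gap of $C$ between distances should become a gap of $\kappa(\alpha)C^{2\alpha}$ between squared distances. Raising $\alpha$ improves the power and worsens the constant, and $\Phi(C)$ is the best compromise.

\emph{The algorithm carries this construction to $\HH_r$ with no loss, even at small scales, where the space does not resemble a tree.} The vertical ray above a point plays the role of its path to the root. \emph{The lower bound shows that any reduction can be symmetrized until it is a fractional Brownian motion along a branch.} Our contributions are:
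\begin{itemize}
\item \oneAlg, an efficient one-call reduction with ratio $(1+\eps)C^*(c)$ (Theorem~\ref{thm:alg}).
\item A proof that no ratio below $C^*(c)$ is possible with arbitrarily small failure probability, even for two data points in $\HH_2$ (Theorem~\ref{thm:lower}). The argument also gives the exact Euclidean distortion of snowflaked trees (Corollary~\ref{cor:snow}).
\item A two-call reduction with ratio $O(c)$ (Theorem~\ref{thm:two}).
\end{itemize}

\section{A one-call algorithm using approximate Euclidean oracles}
Fix $\alpha\in[\frac12,1)$, and write $\eta=2\alpha-1$, $\kappa=\kappa(\alpha)$ and $N=2\alpha\,2^\eta\kappa$. Let $\omega$ be the measure on $[0,\infty)$ with $\omega([0,s])=s^{\eta/2}$ for $s>0$. When $\eta=0$ it is a unit mass at $0$. For a scale $\theta\in\R$ and a vector $g\in\R^{r-1}$, define the complex feature
\[
f_{\theta,g}(z,h)=\Psi(e^\theta h^2)\,\exp\big(i\sqrt{2e^\theta}\,\langle g,z\rangle\big),
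\qquad
\Psi(\lambda)=\int\exp(-\lambda e^{2s})\,d\omega(s).
\]
For points within distance $R\ge1$ of $o$, we sample scales from the density
\[
\varrho(\theta)=\frac1Z\big(1+(|\theta|-2R)_+\big)^{\eta-2},\qquad Z=4R+\frac2{1-\eta}.
\]
Points of the Poincar\'e ball with $b$-bit fixed-point coordinates have $R=O(b)$.

\begin{algorithm}[ht]
\caption{\oneAlg}
\begin{algorithmic}[1]
\REQUIRE dataset $\D$, $c$-approximate oracle $\tO$, accuracy $\eps$, radius $R$, sizes $M$ and $m$
\STATE $C\leftarrow(1+\eps)C^*(c)$, and $\alpha\leftarrow$ the maximizer in $\Phi(C)$
\STATE Draw $\theta_j\sim\varrho$ and $g_j\sim\mathcal N(0,I_{r-1})$ independently for $j=1,\dots,M$
\STATE Draw an $m\times2M$ matrix $A$ with independent $\mathcal N(0,1/m)$ entries
\STATE Define $G(x)=A\Big(\sqrt{N/(2M\varrho(\theta_j))}\;f_{\theta_j,g_j}(x)\Big)_{j\le M}$, identifying $\mathbb C^M$ with $\R^{2M}$
\STATE Store each $x\in\D$ as $G(x)$
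\STATE On query $q$, \textbf{return} the item that $\tO$ gives for $G(q)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $c>1$ and $\eps,\delta\in(0,\frac12)$, and suppose the data and the query lie within distance $R$ of $o$. For suitable
\[
m=O\big(\eps^{-2}\log(n/\delta)\big),\qquad M=O\big(R^2(R+\log c)^2\,m\big),
\]
\oneAlg{} is a one-call reduction into $\R^m$ with ratio $(1+\eps)C^*(c)$ and failure probability $\delta$. Computing $G(x)$ takes $O(M(r+m))$ arithmetic operations and $O(M)$ evaluations of $\Psi$ and of elementary functions.
\end{theorem}

We first analyze the embedding with infinitely many features, and then bound the sampling error.

\subsection{The limiting embedding}
Define
\[
K(x,y)=\frac N2\int_\R\E_g\,|f_{\theta,g}(x)-f_{\theta,g}(y)|^2\,d\theta ,\qquad g\sim\mathcal N(0,I_{r-1}).
\]
We will see that $K$ is finite, and positive for $x\ne y$. It is therefore the squared distance of an embedding of all of $\HH_r$ in Hilbert space.

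\begin{theorem}\label{thm:kernel}
Let $\alpha$ be the maximizer in $\Phi(C)$. If $d_H(x',y')\ge C\,d_H(x,y)$, then $K(x',y')\ge\Phi(C)\,K(x,y)$.
\end{theorem}

In general $K(x,y)$ is not a function of $d_H(x,y)$ alone. The next lemma shows that, at a given distance, vertical pairs are stretched most and pairs of equal height least. Let $\mu=N\,\omega\otimes\omega$, a measure on pairs $(s,t)\in[0,\infty)^2$, and define the increasing functions
\[
L(d)=\int\ln\Big(1+\frac{2\cosh d-2}{e^{2s}+e^{2t}}\Big)d\mu,\qquad
U(d)=\int\frac12\ln\Big(1+\frac{\sinh^2d}{\cosh^2(s-t)}\Big)d\mu .
\]

\begin{lemma}\label{lem:sandwich}
If $d=d_H(x,y)$, then $L(d)\le K(x,y)\le U(d)$. In particular, $K(x,y)=\ln\cosh d$ when $\alpha=\frac12$.
\end{lemma}

\begin{proof}
Let $x=(z,h)$, $y=(z',h')$, and write $x^s=(z,e^sh)$. Put $\tau=e^\theta$, $a_s=\exp(-\tau h^2e^{2s})$ and $b_s=\exp(-\tau h'^2e^{2s})$. Since $\E_g\cos(\sqrt{2\tau}\langle g,z-z'\rangle)=e^{-\tau\|z-z'\|^2}$,
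\[
N\,\E_g|f_{\theta,g}(x)-f_{\theta,g}(y)|^2=\int\Big[a_sa_t+b_sb_t-e^{-\tau\|z-z'\|^2}(a_sb_t+b_sa_t)\Big]d\mu .
\]
The bracket is at least $(a_s-b_s)(a_t-b_t)\ge0$, so we may integrate over $\theta$ first. Frullani's formula $\int_0^\infty(e^{-a\tau}-e^{-b\tau})\,d\tau/\tau=\ln(b/a)$ and \eqref{eq:dist} give
\begin{equation}\label{eq:K}
K(x,y)=\int\frac12\ln\frac{\cosh d_H(x^s,y^t)\,\cosh d_H(x^t,y^s)}{\cosh^2(s-t)}\,d\mu .
\end{equation}
Let $\beta=\ln(h/h')$, $B=\cosh\beta$, $D=\cosh d$, $u=s-t$ and $\nu=e^{-s-t}$. By \eqref{eq:dist}, we have $1\le B\le D$ and $\cosh d_H(x^s,y^t)=\cosh(\beta+u)+\nu(D-B)$. The numerator in \eqref{eq:K} is therefore
\[
B^2+\sinh^2u+2\nu B(D-B)\cosh u+\nu^2(D-B)^2 .
\]
Its derivative in $B$ is $2B(1-\nu\cosh u)+2\nu(D-B)(\cosh u-\nu)$, which is nonnegative because $|u|\le s+t$. So the numerator lies between its value $(\cosh u+\nu(D-1))^2$ at $B=1$ and its value $\cosh^2u+\sinh^2d$ at $B=D$. These give $L(d)$ and $U(d)$. When $\alpha=\frac12$, $\mu$ is a unit mass at $(0,0)$ and both equal $\ln\cosh d$.
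\end{proof}

\begin{lemma}\label{lem:bounds}
Let $\frac12<\alpha<1$, $d>0$ and $\ell=\ln\cosh d$. Then
\begin{enumerate}
\item[(a)] $U(d)\le\alpha d^2$ if $d\le1$, and $U(d)\le d^{2\alpha}-(1-\alpha)$ if $d\ge1$;
\item[(b)] $L(d)\ge\kappa d^{2\alpha}-1$;
\item[(c)] $L(d)\ge\kappa\,\ell\,\big(\ell/(1-e^{-\ell})\big)^\eta\ge\kappa\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constant $N$ was chosen so that, for $v>0$,
\begin{equation}\label{eq:marg}
\mu\{2\max(s,t)\le v\}=2\alpha\kappa\,v^\eta,\qquad \mu\{|s-t|\le v\}=2\alpha\,v^\eta .
\end{equation}
The first identity is immediate. For the second, put $\gamma=\eta/2$. A Beta integral and \eqref{eq:dup} give
\[
(\omega\otimes\omega)\{|s-t|\le v\}=2\gamma^2\int_0^v\!\!\int_0^\infty s^{\gamma-1}(s+u)^{\gamma-1}ds\,du
=\frac{\Gamma(1+\gamma)\Gamma(1-2\gamma)}{\Gamma(1-\gamma)}\,v^\eta=\frac{v^\eta}{2^\eta\kappa}.
\]

(a) By \eqref{eq:marg}, $U(d)=2\alpha\int_0^d\int_0^\infty W_a(v)\,d(v^\eta)\,da$, where
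\[
W_a(v)=\frac{\sinh a\cosh a}{\cosh^2v+\sinh^2a}=\frac{\tanh(v+a)-\tanh(v-a)}2 .
\]
We have $0\le W_a\le\tanh a\le\min(1,a)$ and $\int_0^\infty W_a(v)\,dv=a$. The density of $d(v^\eta)$ is decreasing, so under these constraints the inner integral is largest for $\min(1,a)$ times the indicator of $[0,\max(1,a)]$. Hence $U(d)\le2\alpha\int_0^d\min(a,a^\eta)\,da$, which is (a).

(b) The integrand of $L$ is nonnegative. Since $e^{2s}+e^{2t}\ge2$, it is also at least $d-\ln(e^{2s}+e^{2t})$. It is therefore at least $(d-2\max(s,t))_+-e^{-2|s-t|}$. By \eqref{eq:marg}, this integrates to $\kappa d^{2\alpha}-2^{-\eta}\Gamma(2+\eta)$, and $\Gamma(2+\eta)\le2^\eta$ by log-convexity.

(c) With $v=2\max(s,t)$, the integrand of $L$ is at least $\ln(1+(e^\ell-1)e^{-v})$. This is a nonnegative convex function of $v$. Comparing with its tangent at $0$, it is at least $(\ell-(1-e^{-\ell})v)_+$. Integrating with \eqref{eq:marg} gives (c).
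\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
By Lemma~\ref{lem:sandwich}, it suffices to show $L(Cd)\ge\Phi(C)U(d)$ for all $d>0$. If $C\le2$, this reads $\ln\cosh(Cd)\ge C\ln\cosh d$, which holds by convexity. Assume $C>2$, and recall that $\Phi(C)=\kappa C^{2\alpha}$.

For $d\ge1$, Lemma~\ref{lem:bounds}(a,b) and Lemma~\ref{lem:param}(ii) give
\[
L(Cd)\ge\Phi(C)d^{2\alpha}-1\ge\Phi(C)\big(d^{2\alpha}-(1-\alpha)\big)\ge\Phi(C)U(d).
\]

For $d\le1$, put $\ell=\ln\cosh(Cd)$ and $\zeta=1+\sqrt{1+C^2d^2}$. Then $2\le\zeta\le\zeta_1$, where $\zeta_1=1+\sqrt{1+C^2}$. Integrating $\tanh a\ge a/\sqrt{1+a^2}$ gives $\ell\ge\zeta-2=C^2d^2/\zeta$. Also $\ell/(1-e^{-\ell})\ge\max(\ell,1+\ell/2)\ge\max(\zeta-2,\zeta/2)$. By Lemma~\ref{lem:bounds}(c),
\[
L(Cd)\ge\Phi(C)\,d^2J(\zeta),\qquad\text{where }J(\zeta)=\frac{C^{1-\eta}\max(\zeta-2,\zeta/2)^\eta}{\zeta}.
\]
By Lemma~\ref{lem:bounds}(a), it remains to show that $J\ge\alpha$ on $[2,\zeta_1]$. The function $J$ decreases on $[2,4]$. On $(4,\infty)$ its derivative has the sign of $2-(1-\eta)\zeta$, so it has no local minimum there. It is thus enough to check $\zeta=4$, and also $\zeta=\zeta_1$ when $\zeta_1>4$. By Lemma~\ref{lem:param}(i), $J(4)=\frac12(C/2)^{1-\eta}\ge\alpha$. If $\zeta_1>4$, then $\zeta_1-2=C^2/\zeta_1$ and Lemma~\ref{lem:param}(iii) give
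\[
J(\zeta_1)=(C/\zeta_1)^{2\alpha}=e^{-2\alpha\operatorname{arsinh}(1/C)}\ge e^{-2\alpha/C}\ge\alpha .\qedhere
\]
\end{proof}

Theorem~\ref{thm:kernel} compares arbitrary pairs, so the embedding can also be composed with Euclidean locality sensitive hashing \cite{AI06}. This gives data-independent hash families for $\HH_r$ with exponent arbitrarily close to $1/\Phi(C)$. That quantity is at most $1/C$ and is asymptotic to $e\ln C/C^2$, which improves on the bound $1.59/C$ of \cite{D+26} for every $C$.

\subsection{Sampling finitely many features}
\begin{proof}[Proof of Theorem~\ref{thm:alg}]
All implied constants are absolute. We first claim that
\begin{equation}\label{eq:Lambda}
\Lambda(\lambda):=2\lambda|\Psi'(\lambda)|+\sqrt{2\lambda}\,\Psi(\lambda)=O\big((1+|\ln\lambda|)^{\eta/2-1}\big).
\end{equation}
Write $\lambda=e^{-2v}$. Since $\omega$ is supported on $s\ge0$,
\[
\Lambda(\lambda)\le2\int\big(e^{2(s-v)}+e^{s-v}\big)\exp(-e^{2(s-v)})\,d\omega(s)=O\Big(\int e^{-|s-v|}\,d\omega(s)\Big).
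\]
For integers $j\ge0$ we have $\omega([j,j+1])=O((1+j)^{\eta/2-1})$ and $(1+j)^{\eta/2-1}\le(1+|v|)^{\eta/2-1}(1+|j-v|)$. Summing over $j$ proves \eqref{eq:Lambda}.

Let $x\ne y$ lie within distance $R$ of $o$, and let $d=d_H(x,y)\le2R$. The unit speed geodesic from $x$ to $y$ stays in this ball, so $|\ln h|\le R$ along it. Its velocity satisfies $|\dot h|,\|\dot z\|\le h$, and $\dot z$ is a multiple of a fixed unit vector $e_0$. Let $\xi=\langle g,e_0\rangle$, a standard normal variable. The derivative of $f_{\theta,g}$ along the geodesic has modulus at most $(1+|\xi|)\Lambda(e^\theta h^2)$. By \eqref{eq:Lambda} and the definition of $\varrho$,
\[
Y:=\frac{N\,|f_{\theta,g}(x)-f_{\theta,g}(y)|^2}{2\varrho(\theta)}\le O(NZd^2)\,(1+\xi^2).
\]
When $\theta\sim\varrho$, the mean of $Y$ is $K(x,y)$. By Lemmas~\ref{lem:sandwich} and~\ref{lem:bounds}(c),
\[
K(x,y)\ge\kappa\ln\cosh d\ge\frac{\kappa d^2}{2+d}\ge\frac{\kappa d^2}{4R}.
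\]
Since $N\le4\kappa$, the variable $Y/K(x,y)$ has mean $1$ and subexponential norm $O(RZ)$. Moreover $Z=O(R+\log c)$, by \eqref{eq:Clarge} in the appendix when $\eta>0$.

Apply Bernstein's inequality to the $M$ samples and the Johnson--Lindenstrauss lemma to $A$, and take a union bound over $\D$. With probability at least $1-\delta$,
\[
(1-\eps/4)K(q,x)\le\|G(q)-G(x)\|^2\le(1+\eps/4)K(q,x)\qquad\text{for all }x\in\D .
\]
Suppose this holds. Let $x$ be a nearest neighbor of $q$, and let $y\in\D$ satisfy $d_H(q,y)>C\,d_H(q,x)$. Then $K(q,y)>0$, and Theorem~\ref{thm:kernel} gives $K(q,y)\ge\Phi(C)K(q,x)\ge(1+\eps)c^2K(q,x)$. Since $(1+\eps)(1-\eps/4)>1+\eps/4$, it follows that $\|G(q)-G(y)\|>c\,\|G(q)-G(x)\|$. So $\tO$ cannot return $y$.
\end{proof}

The radius matters only for the cost of evaluating $G$. A Gaussian projection of the limiting embedding has the same guarantee and dimension on all of $\HH_r$.

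\section{A matching lower bound for one call}
\begin{theorem}\label{thm:lower}
Let $c>1$ and $1\le C<C^*(c)$. There is a finite set $S\subset\HH_2$ such that, for all maps $P,Q$ from $S$ to a Hilbert space, some $q,x,y\in S$ satisfy
\[
d_H(q,y)>C\,d_H(q,x)\qquad\text{and}\qquad\|Q(q)-P(y)\|\le c\,\|Q(q)-P(x)\| .
\]
Consequently, every one-call reduction with ratio $C$ on $\HH_r$, or on a sufficiently large ball in it, has failure probability at least $|S|^{-3}$, even for $n=2$.
\end{theorem}

The second statement follows from the first by averaging over triples, since $y$ is a permitted but wrong answer for $\D=\{x,y\}$. The first rests on a statement about trees. Call a map $F$ from the vertices of a tree $T$ to a Hilbert space a \emph{$(C,c_0)$-gap embedding} if it is injective and
\[
d_T(u,w)>C\,d_T(u,v)\quad\Longrightarrow\quad\|F(u)-F(w)\|\ge c_0\|F(u)-F(v)\| .
\]

\begin{lemma}\label{lem:tree}
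If $c_0>1$ and every finite unweighted tree has a $(C,c_0)$-gap embedding, then $c_0^2\le\Phi(C)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that every finite $S$ has maps $P,Q$ with no such triple. Fix $1<c_0<c$ and a finite tree $T$. Place $T$ in $\HH_2$ with distortion so close to $1$ that the finitely many strict inequalities $d_T(u,w)>Cd_T(u,v)$ remain true for $d_H$.

For each vertex $u$, add points $u_1,\dots,u_k$ with $u_k=u$, such that $d_H(u,u_i)>Cd_H(u,u_{i+1})$ for $i<k$ and $d_H(u,v)>Cd_H(u,u_1)$ for all vertices $v\ne u$. Take $P,Q$ for the resulting finite set. Following the chain gives $\|Q(u)-P(v)\|>c^k\|Q(u)-P(u)\|$ for all vertices $v\neq u$. By the triangle inequality,
\[
1-c^{-k}\le\frac{\|P(u)-P(v)\|}{\|Q(u)-P(v)\|}\le1+c^{-k}.
\]
So for large $k$, $P$ is a $(C,c_0)$-gap embedding of $T$. Lemma~\ref{lem:tree} gives $c_0^2\le\Phi(C)$. Letting $c_0\to c$ gives $C\ge C^*(c)$, a contradiction.
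\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Let $\K$ be the set of functions $\Delta(i,j)=\|X_i-X_j\|^2$ on $\Z^2$, where $(X_i)_{i\in\Z}$ is a sequence in a Hilbert space such that:
\begin{enumerate}
\item[(A)] $\Delta(i,k)\ge c_0^2\,\Delta(i,j)$ whenever $|i-k|>C|i-j|$.
\item[(B)] For all integers $t$, $a\ge1$ and $0\le k<2a/C$, and all finitely supported real weights $(\lambda_j)_{j\le t}$ with sum $1$,
\[
2\Big\|X_{t+a}-\sum_{j\le t}\lambda_jX_j\Big\|^2\ge c_0^2\,\Delta(t+a,t+a-k).
\]
\end{enumerate}
Condition (B) says that the sequence is hard to predict from its past. If $\sum_iw_i=0$, then $\|\sum_iw_iX_i\|^2=-\frac12\sum_{i,j}w_iw_j\Delta(i,j)$. Conversely, by Schoenberg's criterion, a symmetric $\Delta$ with zero diagonal comes from a sequence in Hilbert space if all these expressions are nonnegative. Thus $\K$ is defined by linear constraints, each in finitely many values of $\Delta$. It is a convex cone, closed under pointwise convergence. We show that it contains an element $|i-j|^{2H}$.

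\medskip\noindent\emph{Step 1: compactness.}
Fix an integer $p>C$. If $|i-k|\ge p$ and $|i-j|=1$, then (A) gives $\Delta(i,j)\le\Delta(i,k)$, and so $\Delta(j,k)\le4\Delta(i,k)$. Any interval of length at least $p$ can be changed into any other by moving endpoints one unit at a time, keeping the length at least $p$. Shorter intervals are controlled by $\Delta(i,i+1)\le\Delta(i,i+p)$ and the triangle inequality. Hence
\begin{equation}\label{eq:compare}
\Delta(i',j')\le B_{i,j,i',j'}\,\Delta(i,j)\qquad\text{whenever }|i-j|\ge p,
\end{equation}
where the constant, and the finite set of instances of (A) used, do not depend on $\Delta$. It follows that $\{\Delta\in\K:\Delta(0,p)=1\}$ is compact, and that every nonzero $\Delta\in\K$ is positive on all pairs with $|i-j|\ge p$.

\medskip\noindent\emph{Step 2: $\K\ne\{0\}$.}
Take a gap embedding $F$ of the complete $b$-ary tree with levels $-b,\dots,b$, the root being at level $-b$. Replace $F$ by the direct sum of $F\circ\sigma$ over all automorphisms $\sigma$ of the rooted tree. It is still a gap embedding, and its distances are now invariant under automorphisms. Let $v_{-b},\dots,v_b$ be a path from the root to a leaf, and put $X_i=F(v_i)$. Then (A) holds for indices in $[-b,b]$.

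Consider an instance of (B) with all indices in $[-b,b]$, and let $\bar X=\sum_j\lambda_jX_j$. Choose descendants $u_1=v_{t+a},u_2,\dots,u_b$ of $v_t$ at level $t+a$, one through each child of $v_t$. By invariance, the distance from $F(u_i)$ to $X_j$, for $j\le t$, does not depend on $i$. Hence $\|F(u_i)-\bar X\|=\|X_{t+a}-\bar X\|$ for all $i$. The $u_i$ are at mutual distance $2a>Ck$. Applying the gap property at $u_i$ to $u_{i'}$ and the $k$-th ancestor of $u_i$, we obtain
\[
\binom b2c_0^2\,\Delta(t+a,t+a-k)\le\sum_{i<i'}\|F(u_i)-F(u_{i'})\|^2\le b\sum_i\|F(u_i)-\bar X\|^2=b^2\|X_{t+a}-\bar X\|^2 .
\]
This is (B) with an extra factor $1-1/b$ on its right side. Normalize $\Delta(0,p)=1$ and let $b\to\infty$. By \eqref{eq:compare}, a subsequence converges pointwise, and its limit is a nonzero element of $\K$.

\medskip\noindent\emph{Step 3: stationary increments.}
Suppose a continuous linear map $\mathcal T$ sends the nonzero elements of a closed convex cone $\{0\}\ne\K'\subseteq\K$ to nonzero elements of $\K'$. Then $\Delta\mapsto\mathcal T\Delta/(\mathcal T\Delta)(0,p)$ is a continuous self-map of the compact convex set $\{\Delta\in\K':\Delta(0,p)=1\}$. By the Schauder--Tychonoff theorem it has a fixed point. So for some $\chi>0$, the closed convex cone $\{\Delta\in\K':\mathcal T\Delta=\chi\Delta\}$ is nonzero.

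Apply this to $\K$ and the shift $(\mathcal T\Delta)(i,j)=\Delta(i+1,j+1)$. A nonzero eigenvector has $\Delta(i,i+1)=\chi^i\Delta(0,1)>0$. If $\chi\ne1$, the step lengths are summable in one of the two directions, and $X_i$ is bounded in that direction. But (A) gives $\Delta(0,\pm p^j)\ge c_0^{2j}\Delta(0,\pm1)\to\infty$. Hence $\chi=1$, and the cone $\K_1$ of shift-invariant elements of $\K$ is nonzero.

\medskip\noindent\emph{Step 4: self-similarity.}
For integers $k\ge2$, the dilations $(\mathcal T_k\Delta)(i,j)=\Delta(ki,kj)$ commute with each other. They preserve (A), (B) and shift invariance, and by Step~1 they send no nonzero element to zero. The fixed point argument, applied inductively, gives nonzero closed convex cones $\K_1\supseteq\K_2\supseteq\cdots$, each invariant under all dilations, such that $\mathcal T_k$ acts on $\K_k$ as a positive scalar. By compactness they share a nonzero element $\Delta(i,j)=\varphi(|i-j|)$.

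Here $\varphi(1)>0$ by the triangle inequality, and we normalize $\varphi(1)=1$. Then $\varphi(kl)=\varphi(k)\varphi(l)>0$ for all $k,l\ge1$. For $k,l\ge2$, (A) gives $\varphi(k)^i\ge\varphi(l)^j$ whenever $k^i>Cl^j$. Taking the least such $i$ and letting $j\to\infty$ yields $\ln\varphi(k)/\ln k\ge\ln\varphi(l)/\ln l$. By symmetry these ratios are equal, so $\Delta(i,j)=|i-j|^{2H}$ for some $H$. We have $H>0$ by (A), and $H\le1$ by the triangle inequality.

\medskip\noindent\emph{Step 5: prediction.}
If $H\le\frac12$, let $|i-k|/|i-j|$ decrease to $C$ in (A). This gives $c_0^2\le C^{2H}\le C\le\Phi(C)$. If $H=1$, the $X_i$ are equally spaced on a line, so $X_a$ is an affine combination of $X_0$ and $X_{-1}$. This contradicts (B) with $t=0$, $k=1$ and $a$ large.

If $\frac12<H<1$, the sequence is isometric to fractional Brownian motion of index $H$ at integer times. Apply (B) with $t=0$, $a=2^j$ and $k=\lceil2a/C\rceil-1$, and rescale time by $1/a$. Since $B_0=0$, affine spans containing $B_0$ are linear spans, so
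\[
2\operatorname{dist}\big(B_1,\operatorname{span}\{B_{-i/a}:i\ge0\}\big)^2\ge c_0^2\,(k/a)^{2H}.
\]
The map $t\mapsto B_t$ is continuous in $L^2$, so as $j\to\infty$ these spans increase to a dense subspace of the span of the whole past. The prediction formula and \eqref{eq:dup} give $2^{2H}\kappa(H)\ge c_0^2(2/C)^{2H}$. Thus $c_0^2\le\kappa(H)C^{2H}\le\Phi(C)$.
\end{proof}

\subsection{The distortion of snowflaked trees}
The two bounds together identify $\kappa$ as a sharp embedding constant.

\begin{corollary}\label{cor:snow}
For $\frac12<\alpha<1$, the supremum over finite weighted trees $T$ of the Euclidean distortion of $(T,d_T^\alpha)$ is $\kappa(\alpha)^{-1/2}$.
\end{corollary}

\begin{proof}
Lemmas~\ref{lem:sandwich} and~\ref{lem:bounds} give $\kappa d_H^{2\alpha}-1\le K\le d_H^{2\alpha}$. Placing $T$ in $\HH_2$ with scale tending to infinity and distortion tending to $1$ proves the upper bound. Suppose all trees had distortion at most $D<\kappa^{-1/2}$. Choose $C$ for which $\alpha$ is the maximizer in $\Phi(C)$. Then every tree has a $(C,c_0)$-gap embedding with $c_0^2=C^{2\alpha}/D^2>\Phi(C)$, contradicting Lemma~\ref{lem:tree}.
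\end{proof}

\section{Removing the logarithm with two calls}\label{sec:two}
With a second call, each embedding may tear the space along some horospheres, provided that the other one is intact there. This removes the factor $\sqrt{\ln c}$. We prove only the existence of the maps and do not analyze the cost of evaluating them.

\begin{theorem}\label{thm:two}
For every $c>1$ there is a deterministic two-call reduction from $\HH_r$ to Hilbert space with ratio $O(c)$, where the implied constant is absolute.
\end{theorem}

\begin{proof}
For $\sigma\in\{1,-1\}$ and $j\ge0$, the grid $2^j(\Z+\sigma(-1)^j/3)$ cuts $\R$ into half-open cells of length $2^j$. For fixed $\sigma$, the grid of level $j+1$ is contained in the grid of level $j$. At level $j$, the two grids are at distance $2^j/3$ from each other and from $0$. For $x=(z,h)$, let $t_j(x)$ be the right endpoint of the cell containing $\ln h$, suppressing $\sigma$. For $y=(z',h')$ and $d=d_H(x,y)$, define
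\begin{align*}
k_j(x,y)&=\mathbf 1[t_j(x)=t_j(y)]\,\exp\big(-\|z-z'\|^2e^{-2t_j(x)-2^{j+1}}\big),\\
K_\sigma(x,y)&=\ln\cosh d+\sum_{j\ge0}e^{2^j}\big(1-k_j(x,y)\big).
\end{align*}
If $t_j(x)=t_j(y)$, then \eqref{eq:dist} gives $1-k_j\le2(\cosh d-1)e^{-2^{j+1}}$. Such levels contribute at most $2(\cosh d-1)\le d^2e^d$ in total. All but finitely many levels are of this kind, so $K_\sigma$ is finite. Each $k_j$ is positive semidefinite with unit diagonal. Together with Lemma~\ref{lem:sandwich}, this shows that $K_\sigma$ is the squared distance of a map to Hilbert space. We use these two maps for both data and queries.

\emph{An upper bound for at least one $\sigma$.} Let $j_0\ge0$ be least with $2^{j_0}>3d$. The interval between $\ln h$ and $\ln h'$ has length at most $d$. So for some $\sigma$ it misses the grid of level $j_0$, and hence those of all higher levels. The levels $j<j_0$ exist only if $d\ge\frac13$, and they contribute at most $2e^{3d}\le18d^2e^{3d}$. Thus $K_\sigma(x,y)\le20d^2e^{3d}$.

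\emph{A lower bound for both $\sigma$.} If $d\ge4$, choose $j$ with $d/8<2^j\le d/4$. If $t_j(x)\ne t_j(y)$, then $k_j=0$. Otherwise $|\ln(h/h')|\le d/4$ and $hh'\ge e^{2t_j(x)-2^{j+1}}$, so \eqref{eq:dist} gives
\[
-\ln k_j\ge2\big(\cosh d-\cosh(d/4)\big)e^{-d}\ge1-2e^{-3}>\ln2 .
\]
In both cases $K_\sigma\ge\frac12e^{d/8}$. If $d\le4$, then $K_\sigma\ge\ln\cosh d\ge d^2/6$. So $K_\sigma(x,y)\ge a_0d^2e^{d/9}$ for all $d$, with an absolute constant $a_0>0$.

Let $C=\max(27,c\sqrt{20/a_0})$. Let $x$ be a nearest neighbor of $q$, at distance $d$, and choose $\sigma$ for which the upper bound holds for the pair $(q,x)$. If $d_H(q,y)>Cd$, then
\[
K_\sigma(q,y)>a_0C^2d^2e^{3d}\ge c^2K_\sigma(q,x).
\]
So the call for this $\sigma$ returns a $C$-approximate nearest neighbor.
\end{proof}

Choosing $\sigma$ at random gives a one-call reduction with ratio $O(c)$ and failure probability at most $\frac12$. Some restriction on the failure probability in Theorem~\ref{thm:lower} is therefore necessary.

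\section{Conclusion}
One call to a $c$-approximate Euclidean oracle yields, with high probability, hyperbolic approximation ratio arbitrarily close to $C^*(c)$, and no data-independent reduction does better. The classical square root embedding is optimal up to $c=\sqrt2$. Beyond that point the optimum is governed by fractional Brownian motion of index above $\frac12$. Our lower bound uses compactness and gives no explicit value for the failure probability $|S|^{-3}$. The full trade-off between ratio and failure probability, and the optimal ratio for two calls, remain open.

\appendix
\section{Details for Lemma~\ref{lem:param}}
Let $\psi=\Gamma'/\Gamma$. The function $\ln\kappa(\alpha)+2\alpha\ln C$ is strictly concave in $\alpha$. Its derivative $2\ln C-\psi(\alpha+\frac12)+\psi(1-\alpha)$ equals $2\ln(C/2)$ at $\alpha=\frac12$ and tends to $-\infty$ as $\alpha\to1$. Since $\kappa(\frac12)=1$, this proves the claims about the location of the maximizer.

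Next, write
\[
\kappa(\alpha)=\frac{\sqrt\pi\,(1-\alpha)}{\Gamma(\alpha+\frac12)\Gamma(2-\alpha)} .
\]
By log-convexity the denominator is at most $\Gamma(1)\Gamma(\frac32)=\sqrt\pi/2$, so $\kappa(\alpha)\ge2-2\alpha$. The ratio $\kappa(\alpha)/(2-2\alpha)$ is bounded and tends to $1$ as $\alpha\to1$. Since $\max_{t>0}tC^{-t}=1/(e\ln C)$ is attained at $t=1/\ln C$, we get $\Phi(C)\sim C^2/(e\ln C)$.

Now let $C>2$, let $\alpha$ be the maximizer, and put $\eta=2\alpha-1$ and $u=\eta/(1-\eta)$. The maximizer satisfies
\[
2\ln C=\big[\psi(\alpha+\tfrac12)-\psi(2-\alpha)\big]+\frac1{1-\alpha}.
\]
The right side equals $2\ln2$ at $\alpha=\frac12$. Since $\psi'(x)\ge1/x$, the bracket has derivative at least $1/(\alpha+\frac12)+1/(2-\alpha)\ge\frac85$. Therefore
\begin{equation}\label{eq:Clarge}
\ln(C/2)\ge u+\tfrac25\eta .
\end{equation}

(i) By \eqref{eq:Clarge}, $(C/2)^{1-\eta}\ge e^\eta\ge1+\eta=2\alpha$.

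(ii) Since $\kappa\ge1-\eta$, we have $(1-\alpha)\Phi(C)\ge(1-\eta)^22^\eta(C/2)^{1+\eta}$. Using $\ln(1-\eta)\ge-u$ and \eqref{eq:Clarge}, the logarithm of this is at least
\[
-2u+\eta\ln2+(1+\eta)u+\tfrac25\eta=\big(\ln2-\tfrac35\big)\eta\ge0 .
\]

(iii) By \eqref{eq:Clarge} and $\eta(1+u)=u$,
\[
C\ge2\big(1+u+\tfrac12u^2\big)\big(1+\tfrac25\eta\big)\ge2+\tfrac{14}5u+u^2\ge4u+\tfrac32 .
\]
On the other hand, $\alpha(1+\alpha)/(1-\alpha)=4u+1+(1-\alpha)\le4u+\frac32$. Hence $2\alpha/C\le2(1-\alpha)/(1+\alpha)\le-\ln\alpha$. \qed

\end{document}
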